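# A Short Coupling Proof of the Near-Optimality of Local Policies in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondal, Aggarwal and Ukkusuri (2022) proved that, for a small enough discount factor, $N$ cooperating agents lose only $\mathcal O\big((\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|})/\sqrt N\big)$ in value by acting on local information, where $\mathcal X$ and $\mathcal U$ are the individual state and action spaces. We give a one-page, self-contained proof under the same hypotheses and with smaller constants. Each agent is paired with a twin that responds to the deterministic mean-field flow, and we count the pairs that disagree. One variance computation and three one-line inequalities replace the seven lemmas of the original argument. The same proof removes the dependence on $|\mathcal X|$ and $|\mathcal U|$ when the agents interact through a fixed number of statistics.

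## 1 Introduction

In multi-agent reinforcement learning (MARL), a good action often depends on the state of the whole population, which an individual agent may be unable to observe. Mean-field control (MFC) offers a substitute for this observation. An infinite population evolves deterministically, so every agent can compute its trajectory in advance and act as though the real population followed it. Mondal, Aggarwal and Ukkusuri (2022), hereafter MAU, bounded the cost of this substitution explicitly.

Their proof works with distributions. Three lemmas show that the mean-field action, transition and reward maps are Lipschitz. Three more show, by conditional concentration, that one step of the finite system is close to these maps. A seventh propagates the errors in time. In this article we follow individual agents instead, and need none of these lemmas.

### 1.1 Our Contribution

We prove the main theorem of MAU for the same policy classes, initial states and discount factors, with a smaller bound (Theorem 1). The proof compares the agents with independent twins, which simplifies it in two ways.

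- **The nonlinear mean-field maps are never estimated.** The Lipschitz assumptions are applied directly to one agent and its twin, each exactly once.
- **No concentration bound is needed for the interacting system.** The only fluctuation estimate is the variance of a sum of independent indicators. Rewards need no such estimate, because the twins earn exactly the mean-field value on average.

The second approximation theorem of MAU, for which they use three further lemmas, follows from the same proof in a more general form (Theorem 2).

### 1.2 Related Works

**Mean-Field Approximation:** The method of continuity lemmas and one-step errors also underlies Mondal, Agarwal, Aggarwal and Ukkusuri (2021). Motte and Pham (2023) compare Bellman operators, and obtain rates against fully centralized controls.

**Local Policies:** Arabneydi and Aghdam (2017) proved an $\mathcal O(1/\sqrt N)$ gap for decentralized strategies over a finite horizon by dynamic programming. Bayraktar and Kara (2025) study local execution with learned models. In both works the agents interact through their states only.

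**Coupling:** Comparing particles with independent copies is a classical device, due to McKean and presented in Sznitman (1991). Maximal coupling is also standard (Lindvall, 1992). We claim neither. Barbour, McVinish and Pollett (2015) couple a discrete-time ecological model to independent chains started from the same states, as we do. Cecchin and Fischer (2020) use independent copies for finite-state games in continuous time.

The closest argument is Theorem 2.1 of Motte and Pham (2022), which runs a recursion of the same kind for discounted control. There the initial states are i.i.d. and the controls are open-loop, so an agent and its copy always take the same action. Their error is measured on the joint state-action law, where sampling can cost $\sqrt{|\mathcal X||\mathcal U|/N}$. To reach the theorem of MAU, we also couple the actions, which accommodates feedback policies, and we pay sampling error only on the two marginals.

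## 2 Model for Cooperative MARL

Let $\mathcal X$ and $\mathcal U$ be finite, and let $\mathcal P(\cdot)$ denote the probability distributions on a set. At time $t$, agent $i\in\{1,\dots,N\}$ has state $x_t^i$ and action $u_t^i$. The empirical distributions of the states and actions are $\mu_t^N$ and $\nu_t^N$. The initial states are fixed and arbitrary, and we write $\mu_0\triangleq\mu_0^N$.

A policy is a map $\mathcal X\times\mathcal P(\mathcal X)\to\mathcal P(\mathcal U)$. Under a policy sequence $\boldsymbol\pi=\{\pi_t\}_{t\ge0}$, each time step has two rounds of draws:

$$u_t^i\sim\pi_t(x_t^i,\mu_t^N),\qquad\text{then}\qquad x_{t+1}^i\sim P(x_t^i,u_t^i,\mu_t^N,\nu_t^N).$$

Within a round, the agents draw independently given the past. For a reward function $r$ and a discount factor $\gamma\in[0,1)$, the value is

$$v_{\mathrm{MARL}}(\boldsymbol\pi)\triangleq\sum_{t\ge0}\gamma^t\,\frac1N\sum_{i=1}^N\mathbb E\,r(x_t^i,u_t^i,\mu_t^N,\nu_t^N).$$

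## 3 The Mean-Field Control Framework

The mean-field flow of $\boldsymbol\pi$ is the deterministic sequence that starts from $\mu_0$ and satisfies

$$\nu_t=\sum_x\mu_t(x)\,\pi_t(x,\mu_t),\qquad
\mu_{t+1}=\sum_{x,u}\mu_t(x)\,\pi_t(x,\mu_t)(u)\,P(x,u,\mu_t,\nu_t).\tag{1}$$

Its value is

$$v_{\mathrm{MF}}(\boldsymbol\pi)\triangleq\sum_{t\ge0}\gamma^t\sum_{x,u}\mu_t(x)\,\pi_t(x,\mu_t)(u)\,r(x,u,\mu_t,\nu_t).\tag{2}$$

**Local Policies:** The localization $\tilde{\boldsymbol\pi}$ of $\boldsymbol\pi$ is given by $\tilde\pi_t(x,\mu)\triangleq\pi_t(x,\mu_t)$. It ignores its second argument, so it can be executed without observing the population. By induction in (1), it has the same flow as $\boldsymbol\pi$. Hence

$$v_{\mathrm{MF}}(\tilde{\boldsymbol\pi})=v_{\mathrm{MF}}(\boldsymbol\pi).\tag{3}$$

## 4 Main Result

We use the assumptions of MAU. The constants are positive, and each inequality holds for all values of its arguments.

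**Assumption 1.** $|r|\le M_R$, and $|r(x,u,\mu,\nu)-r(x,u,\mu',\nu')|\le L_R\big(|\mu-\mu'|_1+|\nu-\nu'|_1\big)$.

**Assumption 2.** $|P(x,u,\mu,\nu)-P(x,u,\mu',\nu')|_1\le L_P\big(|\mu-\mu'|_1+|\nu-\nu'|_1\big)$.

**Assumption 3.** Every policy $\pi$ in the admissible class $\Pi$ is $L_Q$-Lipschitz: $|\pi(x,\mu)-\pi(x,\mu')|_1\le L_Q|\mu-\mu'|_1$.

The class $\Pi$ is otherwise arbitrary, and $\Pi_\infty$ denotes the set of sequences of its members. As in MAU, put

$$S_P\triangleq1+2L_P+L_Q(1+L_P),\qquad S_R\triangleq M_R+2L_R+L_Q(M_R+L_R).$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\gamma S_P<1$. Let $\boldsymbol\pi^*_{\mathrm{MARL}}$ and $\boldsymbol\pi^*_{\mathrm{MF}}$ maximize $v_{\mathrm{MARL}}$ and $v_{\mathrm{MF}}$, respectively, over $\Pi_\infty$. With $a\triangleq\sqrt{|\mathcal X|/N}$ and $b\triangleq\sqrt{|\mathcal U|/N}$,*

$$\big|v_{\mathrm{MARL}}(\boldsymbol\pi^*_{\mathrm{MARL}})-v_{\mathrm{MARL}}(\tilde{\boldsymbol\pi}^*_{\mathrm{MF}})\big|\le2\varepsilon,\qquad
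\varepsilon\triangleq\frac1{1-\gamma}\left[L_Rb+\frac{\gamma S_R\,(a+L_Pb)}{1-\gamma S_P}\right].\tag{4}$$

The proof is in Appendix A. To compare the constants, note that

$$\frac1{S_P-1}\left[\frac1{1-\gamma S_P}-\frac1{1-\gamma}\right]=\frac{\gamma}{(1-\gamma)(1-\gamma S_P)}.$$

The bound in Theorem 1 of MAU therefore equals

$$\frac2{1-\gamma}\left[\frac{M_R}{\sqrt N}+L_Rb+\frac{\gamma S_R\,(2+L_P)(a+b)}{1-\gamma S_P}\right].$$

This exceeds $2\varepsilon$, so (4) implies their theorem with its stated constants.

## 5 Improvement of the Error in Special Cases

The population often enters a model only through a few averages (see Makkar et al., 2026, for mean-field games of this type). Let $f:\mathcal X\to\mathbb R^k$ and $g:\mathcal U\to\mathbb R^l$ satisfy $|f(x)|_1\le1$ and $|g(u)|_1\le1$, where $k,l\ge0$. Write $\mu f\triangleq\sum_x\mu(x)f(x)$, and define $\nu g$ likewise.

**Assumption 4.** Assumptions 1–3 hold with $|\mu f-\mu'f|_1$ and $|\nu g-\nu'g|_1$ in place of $|\mu-\mu'|_1$ and $|\nu-\nu'|_1$.

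**Theorem 2.** *If Assumption 4 holds in the setting of Theorem 1, then (4) holds with $a=\sqrt{k/N}$ and $b=\sqrt{l/N}$.*

The proof is in Appendix B. If $r$ and $P$ ignore the action distribution, take $l=0$ and let $f(x)$ be the indicator vector of $x$. The gap is then at most

$$\frac{2\gamma S_R}{(1-\gamma)(1-\gamma S_P)}\sqrt{\frac{|\mathcal X|}{N}},$$

which is less than half the bound in Theorem 2 of MAU.

MAU ask whether $|\mathcal X|$ can similarly be removed when $r$ and $P$ ignore the state distribution. For an arbitrary class $\Pi$ it cannot, so Assumption 4 must constrain the policies too. Take $|\mathcal X|=2N$, $\mathcal U=\{0,1\}$, $r=u$ and $\gamma=1/3$, and let $P$ always be the uniform law $\rho$. Let $\Pi$ consist of the single policy that plays $1$ with probability $\frac12|\mu-\rho|_1$. The hypotheses of Theorem 1 hold with $M_R=L_R=L_Q=1$ and $L_P=1/4$. At each $t\ge1$ the localized policy earns $0$. The original policy earns at least $1/2$ in expectation, since at least half of the states are unoccupied. The gap is thus at least $1/4$ for every $N$.

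## 6 Roadmap of the Proof

- Each agent receives a twin that starts in the same state but uses $(\mu_t,\nu_t)$ in place of $(\mu_t^N,\nu_t^N)$. The twins are independent, so their empirical distributions are close to the flow.
- A matching pair separates with probability controlled by the distance between the population and the flow. That distance is in turn controlled by the fraction of mismatched pairs and the twins' sampling error.
- The resulting linear recursion gives $|v_{\mathrm{MARL}}-v_{\mathrm{MF}}|\le\varepsilon$ for every sequence of $L_Q$-Lipschitz policies. As in MAU, a comparison of the two maxima finishes the proof.

## 7 Conclusions

The near-optimality of local policies follows from counting the agents that disagree with their twins. The count also explains the constant $S_P$: apart from sampling error, it bounds the growth of disagreement over one action round and one transition round. We have not revisited the learning algorithm of MAU, whose analysis is separate from the approximation theorem.

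## Appendix A: Proof of Theorem 1

Fix a sequence $\boldsymbol\pi$ of $L_Q$-Lipschitz policies, not necessarily in $\Pi_\infty$, and let $(\mu_t,\nu_t)$ be its flow.

### A.1 Independent Twins

Two laws $\alpha,\beta$ on a finite set have a *maximal coupling*, under which the outcomes differ with probability $\frac12|\alpha-\beta|_1$. To obtain it, put mass $\min\{\alpha(z),\beta(z)\}$ on each $(z,z)$ and pair the remaining masses arbitrarily.

Set $\hat x_0^i=x_0^i$. At each time $t$, draw the following two rows in order:

$$\begin{aligned}
u_t^i&\sim\pi_t(x_t^i,\mu_t^N), &\qquad \hat u_t^i&\sim\pi_t(\hat x_t^i,\mu_t),\\
x_{t+1}^i&\sim P(x_t^i,u_t^i,\mu_t^N,\nu_t^N), & \hat x_{t+1}^i&\sim P(\hat x_t^i,\hat u_t^i,\mu_t,\nu_t).
\end{aligned}$$

Given all earlier draws, the $N$ pairs in a row are drawn independently, each from a maximal coupling. The conditional law of either column is then a product that depends only on that column's past. So the left column is the $N$-agent system. The right column, the twins, consists of $N$ independent Markov chains, because the flow is deterministic.

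Let $I$ be uniform on $\{1,\dots,N\}$ and independent of all draws. Then $\hat x_0^I\sim\mu_0$, and (1) is the forward equation of twin $I$. Hence $\hat x_t^I\sim\mu_t$ and $\hat u_t^I\sim\nu_t$ for all $t$, and (2) reads

$$v_{\mathrm{MF}}(\boldsymbol\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E\,r(\hat x_t^I,\hat u_t^I,\mu_t,\nu_t).\tag{5}$$

Let $\hat\mu_t,\hat\nu_t$ be the twins' empirical distributions. Each $\hat\mu_t(x)$ is an average of $N$ independent indicators and has mean $\mu_t(x)$, so its variance is at most $\mu_t(x)/N$. By Cauchy–Schwarz,

$$\mathbb E|\hat\mu_t-\mu_t|_1\le\sum_x\sqrt{\mu_t(x)/N}\le a,\qquad\text{and likewise}\qquad\mathbb E|\hat\nu_t-\nu_t|_1\le b.\tag{6}$$

### A.2 Counting Disagreements

Define

$$p_t\triangleq2\,\mathbb P\big(x_t^I\ne\hat x_t^I\big),\qquad
q_t\triangleq2\,\mathbb P\big((x_t^I,u_t^I)\ne(\hat x_t^I,\hat u_t^I)\big),\qquad
d_t\triangleq p_t+\mathbb E|\hat\mu_t-\mu_t|_1.$$

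Changing one of $N$ entries moves their empirical distribution by at most $2/N$. The triangle inequality through $\hat\mu_t$ and $\hat\nu_t$ therefore gives

$$\mathbb E|\mu_t^N-\mu_t|_1\le d_t,\qquad\mathbb E|\nu_t^N-\nu_t|_1\le q_t+b.\tag{7}$$

Comparing the actions, next states and rewards of agent $I$ and its twin, we obtain

$$\begin{aligned}
q_t&\overset{(a)}{\le}p_t+L_Qd_t&&\le(1+L_Q)\,d_t,\\
p_{t+1}&\overset{(b)}{\le}q_t+L_P(d_t+q_t+b)&&\le S_Pd_t+L_Pb,\\
\mathbb E\big|r(x_t^I,u_t^I,\mu_t^N,\nu_t^N)-r(\hat x_t^I,\hat u_t^I,\mu_t,\nu_t)\big|&\overset{(c)}{\le}M_Rq_t+L_R(d_t+q_t+b)&&\le S_Rd_t+L_Rb.
\end{aligned}\tag{8}$$

In (a), the event that the states already differ contributes $p_t$. If the states agree, the maximal coupling and Assumption 3 make the actions differ with conditional probability at most $\frac12L_Q|\mu_t^N-\mu_t|_1$, and we apply (7). Inequality (b) is the same argument for the transition round, using Assumption 2. In (c), the rewards differ by at most $2M_R$ if the state-action pairs differ, and Assumption 1 with (7) covers the case where they agree. The right-hand column follows from $p_t\le d_t$ and then from the bound on $q_t$ in the first line.

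### A.3 Proof of the Theorem

By (6) and (8), $d_{t+1}\le S_Pd_t+a+L_Pb$. Since $d_0=0$ and $d_t\le4$, the sum $D\triangleq\sum_t\gamma^td_t$ is finite and satisfies

$$D\le\gamma S_PD+\frac{\gamma(a+L_Pb)}{1-\gamma},\qquad\text{so}\qquad D\le\frac{\gamma(a+L_Pb)}{(1-\gamma)(1-\gamma S_P)}.$$

Now (5) and the last line of (8) give

$$|v_{\mathrm{MARL}}(\boldsymbol\pi)-v_{\mathrm{MF}}(\boldsymbol\pi)|\le S_RD+\frac{L_Rb}{1-\gamma}\le\varepsilon.\tag{9}$$

This holds throughout $\Pi_\infty$, so the maxima $v_{\mathrm{MARL}}(\boldsymbol\pi^*_{\mathrm{MARL}})$ and $v_{\mathrm{MF}}(\boldsymbol\pi^*_{\mathrm{MF}})$ differ by at most $\varepsilon$. It also holds for $\tilde{\boldsymbol\pi}^*_{\mathrm{MF}}$, whose policies are constant in $\mu$. By (3), $v_{\mathrm{MARL}}(\tilde{\boldsymbol\pi}^*_{\mathrm{MF}})$ is therefore within $\varepsilon$ of $v_{\mathrm{MF}}(\boldsymbol\pi^*_{\mathrm{MF}})$ as well. The triangle inequality gives (4). $\blacksquare$

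## Appendix B: Proof of Theorem 2

Repeat Appendix A, measuring distances between population distributions by $|\mu f-\mu'f|_1$ and $|\nu g-\nu'g|_1$, including in the definition of $d_t$. Only (6) and (7) need checking. By independence of the twins, the $j$-th coordinate of $\hat\mu_tf$ has variance at most $\mu_t(f_j^2)/N$. Since $\sum_jf_j(x)^2\le1$,

$$\mathbb E|\hat\mu_tf-\mu_tf|_1\le\sum_{j=1}^k\sqrt{\mu_t(f_j^2)/N}\le\sqrt{k/N}.$$

The same holds for $g$, which gives (6) with the new $a$ and $b$. Changing one of $N$ entries moves the average of $f$ or $g$ by at most $2/N$, which gives (7). Under Assumption 4, the derivation of (8), (9) and (4) is unchanged. $\blacksquare$
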